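# A SHORT PROOF OF RÜSCHENDORF'S LIMIT THEOREMS FOR MULTIVARIATE RANKS, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

The invariance principle for the multivariate sequential rank order process is derived from one exact identity, without any limit theory for quantile processes. The observations may be dependent and nonstationary. It is assumed that their sequential empirical process has a continuous Gaussian limit, and that the first derivatives of the partial averages of their df's converge locally uniformly to continuous limits. Convergence in a weighted metric is characterized by a tail condition, for which sufficient conditions are given. Asymptotic normality of linear rank order statistics with convergent score and regression measures follows. Examples show that the statements of 1976 are false without a change of hypotheses.

*Key words and phrases.* Rank order process, empirical copula, invariance principle, weighted metrics, linear rank statistics.

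**1. Introduction.** The main result of Rüschendorf [6] is an invariance principle in weighted metrics for the multivariate rank order process (his Theorem 3.3), with asymptotic normality of linear rank statistics as a consequence (his Theorem 5.1). For the stationary, unweighted case there are later proofs by Fermanian, Radulović and Wegkamp [4], Segers [8] and Bücher and Volgushev [2]. The last two are the simplest known to us. For weighted metrics cf. Berghaus, Bücher and Volgushev [1], and for nonstationary rank statistics cf. Ruymgaart and van Zuijlen [7] and Harel and Puri [5].

The proofs in [2], [6] and [8] insert the empirical quantile functions into the empirical process, and must then expand the quantile process. This is done by Hadamard differentiability in [2], by a.s. convergent versions in [6] and by Kiefer's theorem in [8]. Our aim is to remove that step. We insert the empirical df's into the rank process instead. The displacement of the argument is then *exactly* a margin of the empirical process, and the mean value theorem does the rest.

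The two theorems of [6] cannot be proved as printed, because they are false in two respects.

a) The hypotheses control the derivatives of the average of all $n$ df's, whereas the partial averages are needed. Even for independent observations and weight 1 there may be no limit (Example 1).

b) Weighted convergence is asserted under a condition on the limit process alone. This fails even for identically distributed observations (Examples 2 and 3).

We prove the theorems with these two points repaired. For weights without zeros nothing is added to the hypotheses of [6] if the observations in each row are identically distributed, or if only the full sample is considered. In general we assume convergence of the differentiated partial averages. For weights with zeros we replace the condition of [6] by one that is necessary and sufficient.

Section 2 contains an elementary criterion for weighted convergence. In Section 3 we prove the identity and the invariance principle. In Section 4 the same identity carries weighted bounds from the empirical process to the rank process, under conditions on the weight, the derivatives and the order statistics. Section 5 treats linear rank statistics and ends with the counterexamples.

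Several ideas are borrowed. The identity is a sequential form of Sklar's formula for empirical df's (cf. Deheuvels [3]), and our use of it is close in spirit to Vervaat's lemma [11]. The treatment of the boundary is that of Segers [8]. Linear bounds for order statistics are a standard tool for unbounded scores (cf. [7], [10]). The integral representation in Section 5 is Rüschendorf's. No result of [6] is used.

**2. A criterion for weighted convergence.** Let $E\subset[0,1]^{k+1}$ be compact and let $\|\cdot\|$ be the supremum norm on $E$. We write $\Rightarrow$ for weak convergence in this norm in the sense of [9]. Probabilities are outer where necessary, and paths may be unbounded on events whose probability tends to 0. We put $0/0=0$, $|a|/0=\infty$ for $a\ne0$, and $\sup\emptyset=0$. For processes in the Skorohod space with a continuous limit, $\Rightarrow$ is the same as Skorohod convergence. Thus $X_n/r\Rightarrow X_0/r$ expresses convergence in the metric $d_r$ of [6].

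Let $\omega(f,\delta)$ be the modulus of continuity of $f$. If $X_n\Rightarrow X_0$ and $X_0$ is a.s. continuous, the continuous mapping theorem gives

$$\|X_n\|=O_P(1),\qquad \lim_{\delta\downarrow0}\limsup_n P(\omega(X_n,\delta)>\varepsilon)=0\quad(\varepsilon>0).\tag{2.1}$$

**LEMMA 2.1.** *Let $X_n\Rightarrow X_0$ with $X_0$ a.s. continuous, let $r\ge0$ be continuous, and let $\tau_n:E\to E$ tend uniformly to the identity. Put*

$$Y_n=(X_n/r)\circ\tau_n,\qquad Z_n(\delta)=\sup\{|Y_n(x)|:r(\tau_nx)\le\delta\}.$$

*In order that $X_0/r$ be a.s. continuous and $Y_n\Rightarrow X_0/r$, it is necessary and sufficient that*

$$\lim_{\delta\downarrow0}\limsup_nP(Z_n(\delta)>\varepsilon)=0\quad\text{for all }\varepsilon>0.\tag{2.2}$$

PROOF. For $\delta>0$ we have $Y_n^\delta=(X_n/(r\vee\delta))\circ\tau_n\Rightarrow Y^\delta=X_0/(r\vee\delta)$. For $0<\delta'<\delta$, both $\|Y_n^\delta-Y_n\|$ and $\|Y_n^\delta-Y_n^{\delta'}\|$ are at most $Z_n(\delta)$. Letting $n\to\infty$ and then $\delta'\downarrow0$ in the second bound gives

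$$P(\|Y^\delta-X_0/r\|>\varepsilon)\le\limsup_nP(Z_n(\delta)>\varepsilon).$$

Under (2.2), $X_0/r$ is therefore a uniform limit in probability of continuous processes. The first bound then yields $Y_n\Rightarrow X_0/r$, on testing with bounded Lipschitz functions.

Conversely, for large $n$ we have $Z_n(\delta)\le\sup_{r\le2\delta}|Y_n|$, which converges in law to $\sup_{r\le2\delta}|X_0/r|$. This tends to 0 with $\delta$, since $X_0/r$ is continuous and vanishes where $r$ does. □

**3. The rank order process.** Let $X_{n1},\dots,X_{nn}$ be random $k$-vectors with continuous marginal df's. Transform the $i$th coordinate of each by the average of the $n$ df's of the $i$th coordinates, and call the resulting vectors $U_j=(U_{j1},\dots,U_{jk})$. Almost surely they lie in $(0,1)^k$ and have the same ranks as the original vectors.

Let $H_{nj}$ be the df of $U_j$ and $G_{ni}$ the empirical df of $U_{1i},\dots,U_{ni}$. Put $G_n(u)=(G_{n1}(u_1),\dots,G_{nk}(u_k))$, so that $R_j=nG_n(U_j)$ is the vector of ranks. Ties are allowed. For $s\in[0,1]$ and $t\in[0,1]^k$ define

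$$H_n(s,t)=n^{-1}\sum_{j\le ns}H_{nj}(t),$$

$$V_n(s,t)=n^{-1/2}\sum_{j\le ns}\{I(U_j\le t)-H_{nj}(t)\},\qquad L_n(s,t)=n^{-1/2}\sum_{j\le ns}\{I(R_j\le nt)-H_{nj}(t)\}.$$

Let $e=(1,\dots,1)$, and let $t^{(i)}$ be $e$ with its $i$th coordinate replaced by $t_i$. The margins of $H_n(1,\cdot)$ are uniform. Hence

$$|H_n(s,t)-H_n(s,u)|\le\sum_i|t_i-u_i|,\tag{3.1}$$

and $0\le\partial_iH_n\le1$ wherever the derivative in $t_i$ exists. Moreover

$$v_{ni}(u_i):=V_n(1,u^{(i)})=n^{1/2}(G_{ni}(u_i)-u_i),\qquad v_{ni}(0)=v_{ni}(1)=0.\tag{3.2}$$

From now on $S$ is either $[0,1]$ or $\{1\}$, and $E=S\times[0,1]^k$.

**LEMMA 3.1.** *Suppose that $\partial_iH_n(s,t)$ exists for $s\in S$, $0<t_i<1$ and all $i$. Then for $(s,u)\in E$ there are points $w^1,\dots,w^k$ in the box spanned by $u$ and $G_n(u)$ such that*

$$L_n(s,G_n(u))=V_n(s,u)-\sum_i\partial_iH_n(s,w^i)\,v_{ni}(u_i).\tag{3.3}$$

*Terms with $v_{ni}(u_i)=0$ are read as 0. In the others $0<w^i_i<1$.*

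PROOF. We have $R_j\le nG_n(u)$ if and only if $U_j\le u$. Therefore

$$L_n(s,G_n(u))=V_n(s,u)-n^{1/2}\{H_n(s,G_n(u))-H_n(s,u)\}.$$

Apply the mean value theorem to one coordinate at a time and use (3.2). □

**ASSUMPTION A.** $V_n\Rightarrow V_0$, where $V_0$ is an a.s. continuous centred Gaussian process.

**ASSUMPTION B($S$).** For each $i$, $\partial_iH_n$ exists on $\{(s,t)\in E:0<t_i<1\}$ and converges, uniformly on compact subsets of this set, to a continuous function $m_i$.

Put $m_i=0$ for $t_i\in\{0,1\}$, and define a bounded linear operator by

$$\Lambda f(s,t)=f(s,t)-\sum_im_i(s,t)f(1,t^{(i)}).$$

We use two choices of $\tau_n$: the identity, and the rounding $\tau_n(s,t)=(s,[nt]/n)$, taken coordinatewise. We call the second the *lattice case*.

**THEOREM 3.2.** *Let Assumptions* A *and* B($S$) *hold.*

a) *On $E$ we have $\|L_n-\Lambda V_n\|=o_P(1)$, and $L_n$ converges weakly to the a.s. continuous centred Gaussian process*

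$$L_0(s,t)=V_0(s,t)-\sum_im_i(s,t)V_0(1,t^{(i)}).\tag{3.4}$$

b) *Let $r\ge0$ be continuous. For either choice of $\tau_n$, the process $(L_n/r)\circ\tau_n$ converges weakly to $L_0/r$, with $L_0/r$ a.s. continuous, if and only if* (2.2) *holds for $X_n=L_n$. In particular this is so if $r$ has no zero.*

PROOF. The process $L_0=\Lambda V_0$ is continuous, because $m_i$ is bounded and $V_0(1,t^{(i)})$ vanishes for $t_i\in\{0,1\}$. By A we have $\Lambda V_n\Rightarrow L_0$, and by (2.1) and (3.2) we have $\sup_u|G_n(u)-u|=o_P(1)$.

Fix $\delta>0$ and compare (3.3) with $\Lambda V_n(s,u)$. For $\delta\le u_i\le1-\delta$, the difference $\partial_iH_n(s,w^i)-m_i(s,u)$ is uniformly $o_P(1)$ by B($S$), while $v_{ni}$ is $O_P(1)$. For the other $u_i$ this difference is at most 1 in absolute value, while $|v_{ni}(u_i)|\le\omega(V_n,\delta)$. Hence, by (2.1),

$$\sup_{s,u}|L_n(s,G_n(u))-\Lambda V_n(s,u)|=o_P(1).\tag{3.5}$$

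Given $t$, choose $u$ so that $G_{ni}(u_i)$ is the largest value of $G_{ni}$ not exceeding $t_i$. Then $R_j\le nt$ if and only if $R_j\le nG_n(u)$. Also $t_i-G_{ni}(u_i)$ is at most the largest jump of $G_{ni}$, which is $o_P(n^{-1/2})$ by (2.1) and (3.2). In particular $u-t=o_P(1)$. Using in turn (3.1), (3.5), and (2.1) for $\Lambda V_n$, we obtain, uniformly on $E$,

$$L_n(s,t)=L_n(s,G_n(u))+o_P(1)=\Lambda V_n(s,u)+o_P(1)=\Lambda V_n(s,t)+o_P(1).$$

This proves a). Part b) follows from Lemma 2.1. □

REMARK 3.1.

a) Assumption B of [6] requires that the $H_{nj}$ have partial derivatives and that $\partial_iH_n(1,\cdot)$ converge uniformly on the closed cube to a continuous function $l_i$. It implies B($\{1\}$). If $H_{nj}$ does not depend on $j$, it implies B($[0,1]$) with $m_i=s\,l_i$. Whenever $m_i=s\,l_i$, (3.4) is the limit stated in [6]. The nondegeneracy of $V_0$ assumed there is not needed.

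b) For a stationary sequence, B($S$) reduces to the smoothness condition of [8] and [2]. So the shorter proof needs no more smoothness than theirs.

c) In place of (2.2), condition (3.14) of [6] asks that $\int_0^1(\log1/u)^{1/2}\,dp(u)<\infty$, where $p$ is the modulus of continuity of $L_0/r$ in quadratic mean. Its role is to make $L_0/r$ continuous. That continuity does give $L_n/(r\vee\delta_n)\Rightarrow L_0/r$ if $\delta_n\downarrow0$ slowly enough, by part a) of the theorem and a diagonal argument. Example 2 shows that $\delta_n$ cannot be omitted.

**4. Weighted bounds for the rank order process.** We now verify (2.2). Write $u\approx_Kt$ if $u_i/K\le t_i\le Ku_i$ and $(1-u_i)/K\le1-t_i\le K(1-u_i)$ for all $i$. Any two points of the box spanned by $u$ and $t$ are then related in the same way. Let $U_{(l)i}$ be the $l$th order statistic of the $i$th coordinates. For a continuous function $q\ge0$ on $E$, consider the following conditions.

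(4.1) For every $K$ there is $C_K$ with $q(s,u)\le C_Kq(s,t)$ whenever $u\approx_Kt$.

(4.2) $\partial_iH_n(s,t)\,q(1,t^{(i)})\le Cq(s,t)$ for $0<t_i<1$, with $C$ independent of $n$.

(4.3) $\|V_n/q\|=O_P(1)$.

(4.4) There are a.s. no ties, and for some $K_n=O_P(1)$ we have $U_{(l)i}\approx_{K_n}l/n$ for all $i$ and $1\le l<n$.

**THEOREM 4.1.** *Under* (4.1)–(4.4), *$\|(L_n/q)\circ\tau_n\|=O_P(1)$ in the lattice case. If in addition $q$ is nondecreasing in each $t_i$, and $q(1,t^{(i)})\ge c\,t_i^{1/2}$ for all $i$ and some $c>0$, then $\|L_n/q\|=O_P(1)$. In the respective case,* (2.2) *holds for every continuous $r\ge0$ with $\sup_{r\le\delta}q/r\to0$ as $\delta\downarrow0$.*

PROOF. For large $K$, the event on which $K_n\le K$ and $|V_n|\le Kq$ has probability close to 1 for all large $n$. We work on this event.

For a lattice point $t$, put $u_i=U_{(nt_i)i}$ if $0<t_i<1$, and $u_i=t_i$ otherwise. Then $G_n(u)=t$ and $u\approx_Kt$. By (3.3), (4.1) and (4.2),

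$$|L_n(s,t)|\le Kq(s,u)+K\sum_i\partial_iH_n(s,w^i)\,q(1,u^{(i)})\le K(C_K+kCC_K^2)\,q(s,t).$$

This is the first assertion.

For general $t$, let $t^*=[nt]/n$. Since ranks are integers,

$$L_n(s,t)-L_n(s,t^*)=-n^{1/2}\{H_n(s,t)-H_n(s,t^*)\}.$$

Under the additional conditions, (4.2) gives $\partial_iH_n(s,w)\le(C/c)\,q(s,t)\,w_i^{-1/2}$ for $w\le t$. The integral of $w_i^{-1/2}$ over $[t_i^*,t_i]$ is at most $2n^{-1/2}$. So the displayed difference is at most $2k(C/c)q(s,t)$ in absolute value. As $q(s,t^*)\le q(s,t)$, the second assertion follows.

Finally, $Z_n(\delta)\le O_P(1)\sup_{r\le\delta}q/r$, which gives (2.2). □

No independence has been used so far. For independent observations, (4.3) and (4.4) can be checked directly. Put $\Pi(t)=t_1\cdots t_k$.

**COROLLARY 4.2.** *Let $X_{n1},\dots,X_{nn}$ be independent, and let* A *and* B($[0,1]$) *hold. Suppose that $\partial_iH_{nj}(t)\le C\prod_{h\ne i}t_h$ for all $n,j,i$ and $0<t_i<1$. Let $0<\alpha<\frac12$. Then $L_n/r\Rightarrow L_0/r$ for $r=(s\Pi(t))^\alpha$. In the lattice case, $(L_n/r)\circ\tau_n\Rightarrow L_0/r$ for $r=(s\Pi(t)(1-\Pi(t)))^\alpha$.*

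PROOF. Fix $\alpha<\beta<\frac12$. We apply Theorem 4.1 with $q=(s\Pi)^\beta$ and with $q=(s\Pi(1-\Pi))^\beta$, respectively. Conditions (4.1) and (4.2) follow from

$$\max_i(1-t_i)\le1-\Pi(t)\le\sum_i(1-t_i),\qquad \partial_iH_n(s,t)\le C\Big(s\prod_{h\ne i}t_h\Big)^\beta.$$

The first $q$ also satisfies the additional conditions of Theorem 4.1.

Van Zuijlen [10] proved the following for independent variables with continuous df's whose average is uniform. For every $\varepsilon>0$ there is $K$, depending only on $\varepsilon$, such that with probability at least $1-\varepsilon$ their empirical df lies between $u/K$ and $Ku$ for all $u\le1$ from the smallest observation on. Applied to the $U_{ji}$ and to the $1-U_{ji}$, this gives (4.4).

It remains to prove (4.3) for the smaller weight $q=(s\Pi(1-\Pi))^\beta$. For a Borel set $A$, let $W_A$ be defined like $V_n$, with the events $\{U_j\in A,\,U_j\le t\}$ in place of $\{U_j\le t\}$. Wichura's inequality [12] states that for a $d$-dimensional array of independent centred variables, the largest squared rectangular partial sum has mean at most $4^d$ times the variance of the total. Symmetrize with random signs, at the cost of a factor 4 ([9], Lemma 2.3.6). Given the $U_j$, apply the inequality to the signs placed at the points $(j,U_j)$ with $j\le n\sigma$ and $U_j\in A$. This gives

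$$\mathbb E\sup_{s\le\sigma,\ t}W_A(s,t)^2\le4^{k+2}\sigma\max_jP(U_j\in A).\tag{4.5}$$

Let $\sigma,\eta,y_1,\dots,y_k$ run through $1,\frac12,\frac14,\dots$. The set $\{q>0\}$ is covered by cells of two kinds, on which $\sigma/2<s\le\sigma$.

- On cells of the first kind, $\Pi(t)\le\frac12$ and $y_i/2<t_i\le y_i$ for all $i$. Take $A=[0,y]$. Then $V_n=W_A$, $P(U_j\in A)\le C\Pi(y)$, and $q\ge c(\sigma\Pi(y))^\beta$.
- On cells of the second kind, $\Pi(t)>\frac12$ and $\eta/2<1-\Pi(t)\le\eta$. Take for $A$ the complement of $[0,1-\eta]^k$. Then $V_n(s,t)=W_A(s,t)-W_A(s,e)$, $P(U_j\in A)\le kC\eta$, and $q\ge c(\sigma\eta)^\beta$.

Here $c>0$ does not depend on the cell. Since $V_n=0$ where $q=0$, (4.5) yields

$$\mathbb E\|V_n/q\|^2\le C'\sum_\sigma\sigma^{1-2\beta}\Big(\sum_y\Pi(y)^{1-2\beta}+\sum_\eta\eta^{1-2\beta}\Big)<\infty,$$

uniformly in $n$. Now apply Theorems 4.1 and 3.2. □

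REMARK 4.1.

a) The hypotheses of the corollary hold for i.i.d. vectors with independent coordinates; for A see [9], Theorem 2.12.1. Its second weight is the one proposed for this case in Remark 3.3b of [6]. By Example 3, the restriction to the lattice cannot simply be dropped.

b) For stationary mixing sequences, and under conditions on second derivatives, [1] treats weights that vanish on more of the boundary. We do not claim to recover that result.

**5. Linear rank order statistics.** Given regression constants $c_{nj}$ and scores $\varphi_n$, let $\mu_n$ and $\lambda_n$ be the signed measures on $\{1/n,\dots,1\}$ and on its $k$th power determined by $c_{nj}=\mu_n([j/n,1])$ and $\varphi_n(x)=\lambda_n([x,e])$. Interchanging sum and integral gives

$$S_n:=n^{-1/2}\sum_jc_{nj}\Big\{\varphi_n(R_j/n)-\int H_{nj}\,d\lambda_n\Big\}=\int L_n\,d(\mu_n\otimes\lambda_n).\tag{5.1}$$

As in [6], $\mu_n\to_{r_1}\mu_0$ means that $\sup_{n\ge0}\int r_1\,d|\mu_n|<\infty$ and that $\int fr_1\,d\mu_n\to\int fr_1\,d\mu_0$ for all continuous $f$.

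**THEOREM 5.1.** *Let* A *and* B($S$) *hold, and let the $\mu_n$ be concentrated on $S$. Let $r_1,r_2\ge0$ be continuous, with $\mu_n\to_{r_1}\mu_0$ and $\lambda_n\to_{r_2}\lambda_0$. Suppose that $L_n$ satisfies* (2.2) *in the lattice case for $r(s,t)=r_1(s)r_2(t)$. Then $S_n$ converges in law to $N(0,\sigma^2)$, where*

$$\sigma^2=\mathbb E\Big(\int L_0\,d(\mu_0\otimes\lambda_0)\Big)^2<\infty.$$

PROOF. The measures $\nu_n=(r_1\mu_n)\otimes(r_2\lambda_n)$ have uniformly bounded total variation. They converge to $\nu_0$ on products of continuous functions, and hence, by Stone–Weierstrass, on all continuous functions. Thus $\int f_n\,d\nu_n\to\int f\,d\nu_0$ whenever $f_n\to f$ uniformly and $f$ is continuous.

By (2.2), with probability tending to 1 the process $L_n$ vanishes at all lattice points where $r=0$. On this event $S_n=\int(L_n/r)\circ\tau_n\,d\nu_n$. Theorem 3.2 and the extended continuous mapping theorem ([9], Theorem 1.11.1) show that $S_n$ converges in law to

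$$\int(L_0/r)\,d\nu_0=\int L_0\,d(\mu_0\otimes\lambda_0).$$

This is a bounded linear functional of the continuous centred Gaussian process $L_0/r$. □

The hypothesis (2.2) is void if $r$ has no zero. Otherwise Section 4 gives sufficient conditions.

We finally show that the hypotheses of [6] had to be changed. Let $k=1$, let $Y_1,Y_2,\dots$ be i.i.d. uniform on $[0,1]$, and let $W_n$ be their sequential empirical process. It converges to the Kiefer process $V_0$, with covariance $(s\wedge s')(t\wedge t'-tt')$. In Examples 1 and 2 the average df is uniform and $\|V_n-W_n\|=o_P(1)$. Hence Assumptions A and B of [6] hold with this $V_0$ and with $l_1=1$, and the limit asserted there is $L^*(s,t)=V_0(s,t)-sV_0(1,t)$.

EXAMPLE 1. For odd $n$ let $X_{nj}=Y_j$. For even $n$ put

$$N=2[n^{1/4}],\qquad F_\pm(t)=t\pm\frac{\sin2\pi Nt}{2\pi N},$$

and let $X_{nj}=F_+^{-1}(Y_j)$ for $j\le n/2$ and $X_{nj}=F_-^{-1}(Y_j)$ for $j>n/2$. The observations are independent. For even $n$,

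$$V_n(s,t)=W_n(s\wedge\tfrac12,F_+(t))+W_n(s,F_-(t))-W_n(s\wedge\tfrac12,F_-(t)).$$

Since $F_\pm$ tend uniformly to the identity, (2.1) gives $\|V_n-W_n\|=o_P(1)$. The weight $r=1$ satisfies (3.14) of [6], because $p(u)=O(u^{1/2})$.

Along odd $n$, Theorem 3.2 shows that $L_n(\frac12,\frac12)$ tends in law to $L^*(\frac12,\frac12)$, which is $N(0,\frac1{16})$.

For even $n$, use (3.3) with $u$ the order statistic of rank $n/2$. Then $G_n(u)=\frac12$ and $w^1-\frac12=O_P(n^{-1/2})$. Since $N$ is even and $N=o(n^{1/2})$,

$$\partial_1H_n(\tfrac12,w^1)=\tfrac12(1+\cos2\pi Nw^1)=1+o_P(1).$$

So along even $n$, $L_n(\frac12,\frac12)$ tends in law to $V_0(\frac12,\frac12)-V_0(1,\frac12)$, which is $N(0,\frac18)$.

Thus $L_n$ has no limit. Neither has $S_n$, if $\mu_n$ and $\lambda_n$ are the unit mass at $[n/2]/n$.

EXAMPLE 2. Let $b=[n^{2/5}]$, and let $\xi$ be independent of the $Y_j$ and equal to 0 or 1 with equal probabilities. Put $X_{nj}=(\xi+Y_j)/2$ for $j\le b$, and $X_{nj}=Y_j$ for $j>b$. Every $X_{nj}$ is uniform, so that even B($[0,1]$) holds, and $\|V_n-W_n\|\le bn^{-1/2}\to0$.

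Take $r(s,t)=s^{1/4}$. The increments of $L^*/r$ have $L^2$-norm at most $2|s-s'|^{1/4}+|t-t'|^{1/2}$, so (3.14) of [6] holds.

If $\xi=1$, the first $b$ observations exceed $\frac12$. With conditional probability tending to 1, none of them then has rank at most $n/4$. Hence, with $t_n=[n/4]/n$, on an event whose probability tends to $\frac12$,

$$\frac{L_n(b/n,t_n)}{r(b/n,t_n)}=-\frac{b\,t_n\,n^{-1/2}}{(b/n)^{1/4}}\sim-\tfrac14n^{1/20}.$$

So $L_n/r$ is not tight.

Now let $\lambda_n=\delta_{t_n}$ and $\mu_n=\delta_{[n/2]/n}+n^{1/8}\delta_{b/n}$, where $\delta_x$ is the unit mass at $x$. With $r_1=s^{1/4}$ and $r_2=1$, we have $\mu_n\to_{r_1}\delta_{1/2}$ and $\lambda_n\to_{r_2}\delta_{1/4}$. Yet on the same event $S_n=O_P(1)-(\frac14+o(1))n^{1/40}$. So Theorem 5.1 of [6] fails here as well.

EXAMPLE 3. For any $k$ and any sample without ties, $L_n(1,t^{(1)})\to-n^{-1/2}$ as $t_1\uparrow1$. If $r$ is continuous and $r(1,e)=0$, it follows that $\|L_n/r\|=\infty$ for every $n$. This applies to the weight in Remark 3.3b of [6], even for i.i.d. observations.
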